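# Tight gradient complexity of strongly convex finite sums that are analytic in the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAMPLEVR is claimed to reach accuracy $\zeta$ with $O(\ell^2)$ component gradients, where $\ell=\ln(1/\zeta)$, regardless of the number of instances. This is impossible for general finite sums. We determine what is possible for smooth, strongly convex losses on a ball when the gradient is analytic in known data of fixed dimension $q$. The regularity constants are fixed and non-degenerate, and only oracle calls are counted. If the gradient stays bounded for complex data, the complexity is $\Theta(\ell^{q+1})$ for deterministic algorithms and $\Theta(\ell^{q+1}/\ln\ell)$ for randomised ones. If it also stays Lipschitz in the parameter, the complexity is $\Theta(\ell\ln\ell)$ for $q=1$ and $\Theta(\ell^q)$ for $q\ge2$, with or without randomisation. The lower bounds allow arbitrary adaptive queries.

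| Symbols | Meanings |
|---|---|
| $n$, $x_i$, $q$ | the number of instances, the instances, and their dimension |
| $p$, $W$ | the parameter dimension and the closed unit ball of $\mathbb R^p$ |
| $\omega$, $\omega_*$ | a parameter and the minimiser of $F$ on $W$ |
| $\zeta$, $\ell$ | the target accuracy and $\ln(1/\zeta)$ |
| $\mu$, $L$, $G$ | the strong convexity, smoothness and gradient bounds |
| $\rho$, $E$ | a number $\rho>1$ and the product of $q$ Bernstein ellipses with parameter $\rho$ |
| $\Pi_N$ | the real polynomials of degree at most $N$ in each of $q$ variables |
| $T_k$, $\hat h(k)$ | a tensor Chebyshev polynomial and its coefficient in $h$ |
| $\bar h$ | the data mean $\frac1n\sum_i h(x_i)$ |
| $M$ | the number of oracle calls |
| $s,t$, $S$ | levels of a hard instance and the number of levels |
| $B_s$, $c_s$, $r_s$ | the open ball of level $s$, its centre and its radius |
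| $X_s$, $m_s$ | the queried data charged to level $s$ and their number |

Figure 1: Notation.

## Symbol notations

Figure 1 collects the recurring symbols. The Bernstein ellipse is the open region with foci $\pm1$ whose semi-axes sum to $\rho$. With $|k|=k_1+\dots+k_q$, we have $|T_k|\le1$ on $[-1,1]^q$ and $|T_k|\le\rho^{|k|}$ on $E$. Gradients are taken in $\omega$, and $\|\cdot\|$ is the Euclidean or operator norm. Asymptotic statements refer to $\zeta\to0$. Their constants may depend on $q,\rho,\mu,L,G$, but not on $n$ or $p$.

## Proofs

The problem is

$$\min_{\omega\in W}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^nf(\omega,x_i),\qquad x_i\in[-1,1]^q, \tag{1}$$

where any regulariser is included in $f$. An algorithm knows the data and the constants, but not $f$. A call at any $(\omega,x)\in\mathbb R^p\times[-1,1]^q$ returns $f(\omega,x)$ and $\nabla f(\omega,x)$. All other computation is free. An algorithm *reaches accuracy* $\zeta$ if its output $\hat\omega\in W$ satisfies $\mathbb E F(\hat\omega)-F(\omega_*)\le\zeta$ on every instance.

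**Assumption 1.** *For each $x\in[-1,1]^q$, the function $f(\cdot,x)$ is $\mu$-strongly convex on $\mathbb R^p$ and has an $L$-Lipschitz gradient.*

**Assumption 2.** *For each $\omega\in W$, the map $x\mapsto\nabla f(\omega,x)$ extends holomorphically to $E$, where $\|\nabla f(\omega,z)\|\le G$.*

**Assumption 3.** *The extension satisfies $\|\nabla f(\omega,z)-\nabla f(\omega',z)\|\le L\|\omega-\omega'\|$ for all $\omega,\omega'\in W$ and $z\in E$.*

For example, all three hold with suitable constants for the loss $\ln(1+e^{-\omega^{\mathrm T}\phi(x)})+\frac\mu2\|\omega\|^2$, if the real feature map $\phi$ has a bounded holomorphic extension to $E$ with $\|\mathrm{Im}\,\phi\|\le\pi/2$.

Theorem 3 of [1] asserts an $O(\ell^2)$ bound for SAMPLEVR by letting the snapshot sample grow linearly with the epoch. Its proof omits the additive error in Theorem 2 of [1], and no such bound holds uniformly in $n$. To see this, take $n=2M$ components $\frac12(\omega-y_i)^2$ with hidden independent random signs $y_i$. After $M$ calls, at least $M$ signs are unseen, so the expected error is at least $1/(8M)$.

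Assumption 2 supplies what that argument needs: a suitably *weighted* sample has exponentially small error. Assumptions 2 and 3 are the complex versions of the Lipschitz and smoothness conditions that Assumption 1 of [1] treats as equivalent. We show that they lead to different complexities.

The closest earlier work is by Martin and Nobile [2]. For quadratic control problems with analytic parameters, they combine Gaussian quadrature with linearly convergent solvers, which takes $O(\ell^{q+1})$ gradients. Nobile, Raviola and Schaeffer [3] obtain subexponential convergence with polynomial control variates. Interpolation in the data is used in [4, 5]. For unstructured sums, Hannah et al. [6] show that SVRG can save a logarithmic factor, with a lower bound for oblivious linear methods. Theorem 1 below combines known methods. The contributions are the faster rate in Theorem 2 and, chiefly, the matching lower bounds in Theorems 3–5, which we have not found in the literature.

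We begin with the algorithms. They use only gradients at the given instances $x_i$.

**Lemma 1.** *For every $N\ge1$ there is a probability vector $w$, depending only on the data and having at most $N^q$ nonzero entries, such that every bounded holomorphic $h:E\to\mathbb C^p$ satisfies*

$$\Big\|\sum_iw_ih(x_i)-\bar h\Big\|\le C_0\rho^{-N}\sup_E\|h\|,\qquad C_0=2q\Big(\frac{2\rho}{\rho-1}\Big)^q .$$

*Proof.* Apply Carathéodory's theorem to the vectors of the $N^q-1$ nonconstant monomials of $\Pi_{N-1}$ evaluated at the $x_i$. This gives weights with at most $N^q$ nonzero entries that are exact on $\Pi_{N-1}$.

Substitute $z_j=(u_j+u_j^{-1})/2$. Cauchy's estimate for Laurent coefficients gives $\|\hat h(k)\|\le2^q\rho^{-|k|}\sup_E\|h\|$. The terms with some $k_j\ge N$ therefore sum to at most $\frac12C_0\rho^{-N}\sup_E\|h\|$ on the cube. The quadrature error is at most twice this. □

Write $F_N=\sum_iw_if(\cdot,x_i)$, and let $\omega_N^*$ minimise $F_N$ on $W$. If differentiable $\mu$-strongly convex functions $\Phi,\Psi$ have minimisers $\omega_\Phi,\omega_\Psi$ on $W$, their optimality conditions give

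$$\mu\|\omega_\Phi-\omega_\Psi\|\le\|\nabla\Phi(\omega_\Psi)-\nabla\Psi(\omega_\Psi)\|. \tag{2}$$

Since $F$ is $G$-Lipschitz on $W$, Lemma 1 and (2) imply

$$F(\omega)-F(\omega_*)\le G\|\omega-\omega_N^*\|+C_0G^2\rho^{-N}/\mu\qquad(\omega\in W). \tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, accuracy $\zeta$ can be reached deterministically with $O(\ell^{q+1})$ calls, and by a randomised algorithm with $O(\ell^{q+1}/\ln\ell)$ calls.*

*Proof.* Choose $N=O(\ell)$ so that the last term of (3) is at most $\zeta/2$. Projected gradient descent on $F_N$, with step $1/L$, contracts the distance to $\omega_N^*$ by the factor $1-\mu/L$. Hence $O(\ell)$ steps suffice, each costing at most $N^q$ calls.

For the second claim, run Prox-SVRG on $F_N$ over $W$, sampling index $i$ with probability $w_i$. By [7, Theorem 3.1], an epoch of $m$ steps of size $\eta<1/(4L)$ multiplies the expected objective gap by at most

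$$\frac1{\mu\eta(1-4L\eta)m}+\frac{4L\eta(m+1)}{(1-4L\eta)m}.$$

Following [6], take long epochs with small steps: $m=\lceil\ell\rceil$ and $\eta=m^{-1/2}$. The factor is then $O(\ell^{-1/2})$, and an epoch costs $O(\ell^q)$ calls. After $O(\ell/\ln\ell)$ epochs, the expected gap of $F_N$ is at most $\mu\zeta^2/(8G^2)$. Strong convexity gives $\mathbb E\|\omega-\omega_N^*\|\le\zeta/(2G)$, and (3) finishes the proof. □

The next method applies the snapshot correction recursively. The correction is that of MG/OPT [8] and DANE [9]. Kouri [10] used multigrid optimisation on a hierarchy of quadrature rules.

**Theorem 2.** *Under Assumptions 1–3, a deterministic algorithm reaches accuracy $\zeta$ with $O(\ell\ln\ell)$ calls if $q=1$, and with $O(\ell^q)$ calls if $q\ge2$.*

*Proof.* Let $\delta_j=2^{-2^j}/9$, so that $\delta_j=(3\delta_{j-1})^2$. Let $N_j=O(2^j)$ be the least positive integer with $C_0L\rho^{-N_j}\le\mu\delta_j/2$, and put $\Phi_j=F_{N_j}$. Lemma 1, applied to $\nabla f(\omega,\cdot)-\nabla f(\omega',\cdot)$, shows that $\nabla(\Phi_j-\Phi_{j-1})$ is $\mu\delta_{j-1}$-Lipschitz on $W$.

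Let $\omega_{j,v}$ minimise $\Phi_j(\omega)+v^{\mathrm T}\omega$ on $W$. We construct maps $\mathcal A_j$ with values in $W$ such that

$$\|\mathcal A_j(v,\omega)-\omega_{j,v}\|\le\delta_j\|\omega-\omega_{j,v}\|\qquad(v\in\mathbb R^p,\ \omega\in W). \tag{4}$$

For $j=0$, use $O(1)$ projected gradient steps. For $j\ge1$, perform the following update twice:

$$v'=v+\nabla\Phi_j(\omega)-\nabla\Phi_{j-1}(\omega),\qquad \omega\leftarrow\mathcal A_{j-1}(v',\omega).$$

Let $d=\|\omega-\omega_{j,v}\|$ before an update. By (2), $\|\omega_{j-1,v'}-\omega_{j,v}\|\le\delta_{j-1}d$. By induction, the distance to $\omega_{j,v}$ after the update is at most

$$\delta_{j-1}(1+\delta_{j-1})d+\delta_{j-1}d\le3\delta_{j-1}d.$$

Two updates give (4).

The cost $U_j$ of $\mathcal A_j$ satisfies $U_j\le2U_{j-1}+4N_j^q$. Thus $U_J=O\big(\sum_{j\le J}2^{J-j}2^{qj}\big)$, which is $O(J2^J)$ for $q=1$ and $O(2^{qJ})$ for $q\ge2$. By (3) and (4), the point $\mathcal A_J(0,0)$ has error $O(\delta_J)$. Some $J$ with $2^J=O(\ell)$ therefore suffices. □

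We turn to lower bounds. We use $(\mu,L,G)=(\frac12,\frac32,2)$. Multiplying $f$ by $2\mu$ transfers the results to all constants with $L\ge3\mu$ and $G\ge4\mu$.

Fix an integer $N\ge1$, and put $D=(N+1)^q$ and $D'=(2N+1)^q$. The data are the tensor grid of zeros of a univariate Chebyshev polynomial of any degree greater than $N$. For $h\in\Pi_{2N}$, the mean $\bar h$ then equals $\hat h(0)$, which is the integral of $h$ against the product arcsine law. Consequently,

$$H\in\Pi_{2N},\quad H\ge0\text{ on }[-1,1]^q\quad\Longrightarrow\quad|\hat H(k)|\le2^q\bar H\ \text{ for all }k. \tag{5}$$

Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|y\|\le\frac12$ and $0$ for $\|y\|\ge1$, with the same profile in every dimension. There is an absolute constant $\beta\in(0,\frac18]$ with the following property. If $(a,b)\in\mathbb C^{p+1}$ has norm at most $\beta$, then the gradient and Hessian of $\chi(y)(a^{\mathrm T}y+b)$ have norm at most $\frac12$.

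Take radii $r_s=r_0\varepsilon^s$ with $r_0\le1$ and $\varepsilon\le\frac18$, and centres $c_0=0,c_1,\dots,c_S$. Write $\chi_s(\omega)=\chi((\omega-c_s)/r_s)$. Given polynomial maps $(a_s,b_s)\in\Pi_{2N}^{\,p+1}$, define

$$f_t(\omega,x)=\tfrac12\|\omega\|^2-\sum_{s=0}^t\chi_s(\omega)\big[r_sa_s(x)^{\mathrm T}(\omega-c_s)+r_s^2b_s(x)\big]. \tag{6}$$

Call the centres *nested* if $\|c_{s+1}-c_s\|+r_{s+1}\le r_s/2$ for all $s$.

**Lemma 2.** *Suppose that the centres are nested, and that every $(a_s,b_s)$ has norm at most $\beta$ on the cube and at most $\beta/r_0$ on $E$. Then $f=f_{S-1}$ satisfies Assumptions 1 and 2. If $r_0=1$, it also satisfies Assumption 3. If, in addition to the first two hypotheses, $\|c_S-\sum_{s<S}r_s\bar a_s\|\le r_S/8$, then every $\omega\notin B_S$ has $F(\omega)-F(\omega_*)\ge r_S^2/8$.*

*Proof.* The Hessian of the $s$th summand vanishes outside the shell $r_s/2<\|\omega-c_s\|<r_s$. These shells are disjoint, so $\|\nabla^2f-I\|\le\frac12$ for real data. When $r_0=1$, the same holds on $E$. On $W\times E$, the gradient has norm at most $1+\sum_sr_s/(2r_0)\le2$.

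On $B_S$ all the cutoffs equal $1$, so $\nabla F(\omega)=\omega-\sum_{s<S}r_s\bar a_s$ there. The last hypothesis thus gives $\omega_*=\sum_{s<S}r_s\bar a_s$. Outside $B_S$, strong convexity gives a gap of at least $\frac14(7r_S/8)^2\ge r_S^2/8$. □

To enter $B_{t+1}$, an algorithm must estimate the data mean of the accumulated gradient. Queries at earlier levels help, but they do not see the later summands of (6). The next definition measures how much they can help.

Choose weights $\lambda_k>0$, for $k\in\{0,\dots,2N\}^q$, such that

$$\sum_k\lambda_k\le1,\qquad\sum_k\lambda_k\rho^{|k|}\le1/r_0 .$$

Put $\|h\|_\lambda^2=\sum_k\hat h(k)^2/\lambda_k^2$. Choose $\Lambda\ge1$ and set $\varepsilon=\beta/(20\Lambda)$.

Given finite sets $X_0,\dots,X_{S-1}\subset[-1,1]^q$, call a level $t<S$ *blocked* if there are $h_0,\dots,h_t\in\Pi_{2N}$ such that, with $h_{-1}=0$,

$$h_s|_{X_s}=0\ \ (s\le t),\qquad\bar h_t=1,\qquad\sum_{s=0}^t\varepsilon^{2(t-s)}\big(\|h_s-h_{s-1}\|_\lambda^2+\bar h_{s-1}^2\big)\le\Lambda^2. \tag{7}$$

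Removing points from the sets preserves this property.

The following lemma converts blocking into a lower bound. Simulating a truncated oracle while a random direction stays hidden is a standard device, used for example in [11].

**Lemma 3.** *Suppose that every family with $\sum_s|X_s|\le2M$ has a blocked level. Let $p\ge\ln(2M+2+4SD')$. Then every randomised algorithm making at most $M$ calls has expected error at least $r_S^2/16$ on some instance satisfying the hypotheses of Lemma 2.*

*Proof.* Let $\Gamma$ be a standard Gaussian vector with blocks $\gamma_{s,k}\in\mathbb R^{p+1}$ for $0\le s<S$, and $\xi_s\in\mathbb R^p$ for $1\le s\le S$. Put $\xi_0=0$ and $\sigma=\beta/(3\sqrt p)$. Define

$$(a_s,b_s)=\sigma\sum_k\lambda_k\gamma_{s,k}T_k,\qquad c_s=\sum_{j<s}r_j\bar a_j+\sigma r_s\xi_s .$$

Call $\Gamma$ *regular* if every block has norm at most $3\sqrt p$. By Gaussian concentration, each block violates this with probability at most $e^{-(3-\sqrt2)^2p/2}\le e^{-p}$. There are at most $2SD'$ blocks.

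For regular $\Gamma$, we have $\|c_{s+1}-c_s\|\le\beta(2r_s+r_{s+1})$, so the centres are nested. The other hypotheses of Lemma 2 follow from the conditions on $\lambda$ and from $\|\sigma\xi_S\|\le\beta$.

*The simulation.* Fix the algorithm's random seed. Assume that it makes exactly $M$ calls, and treat its output as an unanswered final query. Extend it arbitrarily to answer sequences that no instance produces. Start with empty sets $X_s$, and handle each query $(\omega,x)$ as follows.

1. Let $t$ be the least blocked level, and add $c_0,\dots,c_t$ to the transcript.
2. Answer with the value and gradient of $f_t$.
3. Let $s\le t$ be the largest index with $\omega\in B_s$. If it exists, add $x$ to $X_s$, and also to $X_{s-1}$ when $s\ge1$.

The sets have total size at most $2M$, so $t$ exists. They only grow, so $t$ never decreases. Say that the query *hits* if $\omega\in B_{t+1}$.

*A hit is unlikely.* Each entry of the transcript is an affine function of $\Gamma$ whose coefficients are determined by earlier entries. By induction, conditionally on the transcript, $\Gamma$ is Gaussian. Its covariance is the orthogonal projection onto the space $\mathcal K$ of increments that leave all entries unchanged.

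Condition on the transcript after step 1, and suppose that $c_0,\dots,c_t$ are nested. Take $h_s$ from (7). For $u\in\mathbb R^p$, define an increment $\Delta(u)$ of $\Gamma$ that is zero at levels above $t$ and, for $s\le t$, is given by

$$\Delta a_s=\varepsilon^{t-s}(h_s-h_{s-1})u,\qquad
\Delta b_s=\varepsilon^{t-s}(h_s-h_{s-1})\frac{u^{\mathrm T}(c_s-c_t)}{r_s},\qquad
\sigma\Delta\xi_s=-\varepsilon^{t-s}\bar h_{s-1}u .$$

Since $r_s\varepsilon^{t-s}=r_t$, telescoping gives $\Delta c_s=0$ for $s\le t$, and $\Delta c_{t+1}=r_tu$.

Let $P_s$ be the sum of the square brackets in (6) over levels $0,\dots,s$, with $P_{-1}=0$. Telescoping also gives

$$\Delta P_s(\omega,x)=r_t\,h_s(x)\,u^{\mathrm T}(\omega-c_t).$$

Consider an earlier query $(\omega,x)$ that received index $s$ in step 3. By nesting, its answer consists of the value and gradient of

$$\tfrac12\|\omega\|^2-(1-\chi_s)P_{s-1}-\chi_sP_s .$$

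Step 3 ensures that $h_s(x)=h_{s-1}(x)=0$, so this answer is unchanged. A query with no such index has an answer that does not involve $\Gamma$. Hence $\Delta(u)\in\mathcal K$.

Nesting gives $\|c_s-c_t\|\le r_s$, so (7) implies $\|\Delta(u)\|^2\le2\Lambda^2\|u\|^2/\sigma^2$. By Cauchy–Schwarz, the conditional variance satisfies, for $u\ne0$,

$$\mathrm{Var}(u^{\mathrm T}c_{t+1})\ge\frac{(r_t\|u\|^2)^2}{\|\Delta(u)\|^2}\ge\tau^2\|u\|^2,\qquad\tau^2=\frac{r_t^2\sigma^2}{2\Lambda^2}.$$

The conditional density of $c_{t+1}$ is therefore at most $(2\pi\tau^2)^{-p/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. The next query is determined by the transcript, so it hits with probability at most

$$\Big(\frac{e\,r_{t+1}^2}{p\tau^2}\Big)^{p/2}=\Big(\frac{18e\,\varepsilon^2\Lambda^2}{\beta^2}\Big)^{p/2}=\Big(\frac{18e}{400}\Big)^{p/2}\le e^{-p}.$$

*Conclusion.* With probability at least $1-(M+1+2SD')e^{-p}\ge\frac12$, the vector $\Gamma$ is regular and no query hits. On this event, every simulated answer equals the answer of $f_{S-1}$, and the output lies outside $B_S$. By Lemma 2, its error is at least $r_S^2/8$. Averaging over the seed yields a regular $\Gamma$ with expected error at least $r_S^2/16$. □

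For the $\ell\ln\ell$ bound, we need to cancel a small batch of queries at low cost. Let $q=1$, and define

$$|h|_*=\sum_k|\hat h(k)|(2\rho)^k,\qquad A=25000\rho^2 .$$

The identity $2T_jT_k=T_{j+k}+T_{|j-k|}$ shows that $|\cdot|_*$ is submultiplicative.

**Lemma 4.** *Let $1\le R\le N$, and let $H\in\Pi_{2R}$ be nonnegative on $[-1,1]$ with $\bar H=1$. Then $|H|_*\le A^R$. If $J\in\Pi_{m-1}$ interpolates $H$ at any $m$ distinct points of $[-1,1]$, where $1\le m\le R$, then $|J|_*\le A^{\sqrt{mR}}$.*

*Proof.* By (5), $\sum_k|\hat H(k)|\le5R$. Thus $|H|_*\le5R(2\rho)^{2R}\le A^R$.

We use the classical formula [12]

$$\max_{[-1,1]}|T_k^{(j)}|=\prod_{i<j}\frac{k^2-i^2}{2i+1}\le\frac{k^{2j}}{j!}.$$

It bounds each divided difference of $H$ of order $j$ by $5R(2R)^{2j}/(j!)^2$. Every factor $x-y$ with $y\in[-1,1]$ has $|x-y|_*\le3\rho$. Newton's interpolation formula now gives

$$|J|_*\le5R(12\rho)^m\Big(\sum_{j\le m}\frac{R^j}{j!}\Big)^2\le5R(12\rho)^m\Big(\frac{eR}m\Big)^{2m}.$$

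Finally, $R\le(eR/m)^m\le e^{2\sqrt{mR}}$ and $m\le\sqrt{mR}$. Hence $|J|_*\le(60e^6\rho)^{\sqrt{mR}}\le A^{\sqrt{mR}}$. □

The proof below shows that every dyadic scale requires $\Omega(S)$ queries, and that a batch of queries can serve only a bounded number of scales in total. Summing over scales in this way is reminiscent of the information-transfer method for data structures [13].

**Theorem 3.** *Let $q=1$, $L\ge3\mu$ and $G\ge4\mu$. Under Assumptions 1–3, every randomised algorithm reaching accuracy $\zeta$ needs $\Omega(\ell\ln\ell)$ calls. This holds already with $p=O(\ln\ell)$ and $n=O(\ell)$.*

*Proof.* Let $S\ge2$ be a power of two. Take

$$N=S,\qquad r_0=1,\qquad\lambda_k=\tfrac12(2\rho)^{-k},\qquad\Lambda=6A .$$

Then $\|h\|_\lambda\le2|h|_*$, $|\bar h|\le|h|_*$ and $\varepsilon A\le\frac12$. Consider any sets $X_s$, with sizes $m_s$. For integers $1\le R\le t<S$, call a level $s\in\{t-R,\dots,t\}$ *heavy for $(t,R)$* if

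$$t-s<\sqrt{m_sR}.$$

*Step 1: if the heavy levels contain at most $R$ points in total, then $t$ is blocked.*

Choose a nonzero $g\in\Pi_R$ vanishing at these points, and put $H=g^2/\overline{g^2}$. For $t-R\le s\le t$, set $J_s=0$ if $s$ is heavy or $m_s=0$. Otherwise, let $J_s$ interpolate $H$ on $X_s$. In the latter case $\sqrt{m_sR}\le t-s\le R$, so $m_s\le R$. By Lemma 4, in every case

$$|J_s|_*\le A^{t-s}.$$

Level $t$ is either heavy or empty, so $J_t=0$.

Define $h_s=H-J_s$ for $t-R\le s\le t$, and $h_s=0$ for $s<t-R$. Each $h_s$ vanishes on $X_s$, and $\bar h_t=1$. The polynomial $H$ cancels in every difference $h_s-h_{s-1}$ except the one at $s=t-R$, where we use $|H|_*\le A^R$. Therefore

$$|h_s-h_{s-1}|_*\le2A^{t-s+1},\qquad|\bar h_{s-1}|\le2A^{t-s+1}.$$

The sum in (7) is at most $20A^2\sum_{j\ge0}(\varepsilon A)^{2j}\le\Lambda^2$, as required.

*Step 2: if no level is blocked, then $\sum_sm_s\ge S\log_2S/24$.*

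Fix $R\in\{1,2,4,\dots,S/2\}$. By Step 1, each $t\in\{S/2,\dots,S-1\}$ satisfies

$$\sum_{s\text{ heavy for }(t,R)}\min\{1,m_s/R\}\ge1 .$$

A level with $m_s\ge1$ is heavy for at most $2\min\{R,\sqrt{m_sR}\}$ values of $t$. An empty level is never heavy. Summing over $t$ gives

$$\frac S2\le2\sum_{s:\,m_s\ge1}m_s\min\Big\{\frac R{m_s},\sqrt{\frac{m_s}R}\Big\}. \tag{8}$$

For fixed $m_s$, the sum of this minimum over all dyadic $R$ is at most $2+(1-2^{-1/2})^{-1}<6$. Adding (8) over the $\log_2S$ values of $R$ gives $\frac S2\log_2S\le12\sum_sm_s$.

*Step 3.* By Step 2, Lemma 3 applies whenever $M<S\log_2S/48$. It gives expected error at least $\varepsilon^{2S}/16$, where $\varepsilon$ depends only on $\rho$. Choose the largest power of two $S$ for which this exceeds $\zeta$. Then $S=\Theta(\ell)$, and we may take $n=S+1$ and $p=O(\ln S)$. □

**Theorem 4.** *Let $q\ge1$, $L\ge3\mu$ and $G\ge4\mu$. Every randomised algorithm reaching accuracy $\zeta$ needs $\Omega(\ell^{q+1}/\ln\ell)$ calls under Assumptions 1 and 2, and $\Omega(\ell^q)$ calls under Assumptions 1–3. Both bounds hold with $p=O(\ln\ell)$ and $n=O(\ell^q)$.*

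*Proof.* Take all $\lambda_k$ equal to one number $\lambda$, and put $\Lambda=2^q\sqrt{D'}/\lambda$. If $|X_t|<D$, some nonzero $g\in\Pi_N$ vanishes on $X_t$. Set $h_t=g^2/\overline{g^2}$ and $h_s=0$ for $s<t$. By (5), these polynomials satisfy (7). Thus Lemma 3 applies whenever $2M<SD$.

For the first bound, take $\lambda=1/D'$ and $r_0=\rho^{-2qN}$. Then $\ln(1/r_S)=O(N+S\ln N)$. Choose $N=\lfloor c\ell\rfloor$ and $S=\lfloor c\ell/\ln\ell\rfloor$, with $c>0$ small enough that $r_S^2/16>\zeta$. This gives $SD=\Omega(\ell^{q+1}/\ln\ell)$.

For the second bound, take $\lambda=\rho^{-2qN}/D'$, $r_0=1$ and $S=1$. Assumption 3 now holds, and $\ln(1/r_1)=O(N)$. Again choose $N=\lfloor c\ell\rfloor$ with $c$ small. □

The second bound is the usual cost of integrating an analytic function. Against deterministic algorithms, the first bound can be strengthened by using a bounded polynomial that vanishes at the queries. Such polynomials are known from the work of Kashin and Temlyakov (see [14]), and we include a short proof.

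**Lemma 5.** *There is $\theta\in(0,1]$, depending only on $q$, with the following property. For every $X\subset[-1,1]^q$ with $|X|\le D/2$, some $H\in\Pi_{2N}$ vanishes on $X$, satisfies $0\le H\le1$ on the cube, and has $\bar H=\theta$.*

*Proof.* The polynomials in $\Pi_N$ vanishing on $X$ form a space of dimension $d\ge D/2$. Let $g$ be a standard Gaussian element of it for the inner product $\overline{gg'}$. The normalised Chebyshev basis shows that $\mathrm{Var}\,g(x)\le2^qD$ on the cube.

Let $Y$ be the tensor grid of zeros of $T_{2N+2}$, so $|Y|=2^qD$. The Ehlich–Zeller inequality [15] bounds a univariate polynomial of degree at most $N$ on $[-1,1]$ by $1/\cos(\pi N/(2m))$ times its maximum modulus on the $m>N$ Chebyshev zeros. Applied in each variable, it gives $\sup g^2\le2^q\max_Yg^2$.

Šidák's inequality [16] states that $\mathbb P(|Z_i|\le z_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le z_i)$ for a centred Gaussian vector $Z$. Hence, for a large enough $K=K(q)\ge1$,

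$$\mathbb P\big(\max_Yg^2\le2^qK^2D\big)\ge e^{-D/4}.$$

The Chernoff bound for a $\chi^2$ variable gives $\mathbb P(\overline{g^2}\le d/e^3)\le e^{-d}\le e^{-D/2}$. Some $g$ therefore has both $\sup g^2\le4^qK^2D$ and $\overline{g^2}\ge D/(2e^3)$. Take $\theta=(2e^34^qK^2)^{-1}$ and $H=\theta g^2/\overline{g^2}$. □

**Theorem 5.** *Let $q\ge1$, $L\ge3\mu$ and $G\ge4\mu$. Under Assumptions 1 and 2, every deterministic algorithm reaching accuracy $\zeta$ needs $\Omega(\ell^{q+1})$ calls, already with $p=1$ and $n=O(\ell^q)$.*

*Proof.* Use (6) with $\varepsilon=\beta\theta$ and $r_0=\rho^{-2qN}/(2^qD')$. Set $b_s=0$ and $a_s=\pm\beta H_s$, where $H_s$ will come from Lemma 5. Put

$$c_{s+1}=c_s+r_s\bar a_s=c_s\pm r_{s+1}.$$

By (5), all hypotheses of Lemma 2 hold for every choice of the signs and of the $H_s$.

Let $m=\lfloor D/4\rfloor$, and divide $Sm$ calls into phases $t=0,\dots,S-1$ of length $m$. Answer phase $t$ using $f_{t-1}$, where $f_{-1}=\frac12\omega^2$. We maintain that at most $m$ queries made before phase $t$ lie in $B_t$.

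After phase $t$, at most $2m\le D/2$ queries lie in $B_t$. Choose $H_t$ to vanish at their data points. Then $f_t$ and $f_{t-1}$ give the same answer to every query so far. The two signs give disjoint candidates for $B_{t+1}$ inside $B_t$, so one of them contains at most $m$ queries. Choose that sign. In the last phase, choose instead a sign for which $B_S$ misses the output.

All answers are consistent with $f_{S-1}$, so the error is at least $r_S^2/8$ by Lemma 2. Since $\ln(1/r_S)=O(N+S)$, we may take $N=S=\lfloor c\ell\rfloor$ with $c>0$ small. Then $Sm=\Omega(\ell^{q+1})$. □

**Theorem 6.** *Fix $q\ge1$, $\rho>1$, $\mu>0$, $L\ge3\mu$ and $G\ge4\mu$. The least number of calls sufficient to reach accuracy $\zeta$ in (1), uniformly over $n$, $p$ and the data, has the following order, where $\ell=\ln(1/\zeta)$.*

| Class | Deterministic | Randomised |
|---|---|---|
| Assumptions 1 and 2 | $\ell^{q+1}$ | $\ell^{q+1}/\ln\ell$ |
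| Assumptions 1–3, $q=1$ | $\ell\ln\ell$ | $\ell\ln\ell$ |
| Assumptions 1–3, $q\ge2$ | $\ell^q$ | $\ell^q$ |

*Proof.* The first row follows from Theorems 1, 4 and 5. The second follows from Theorems 2 and 3, and the third from Theorems 2 and 4. □

For scalar data under Assumptions 1 and 2, the order $\ln^2(1/\zeta)$ claimed in [1] is thus exactly the deterministic optimum, and randomisation saves exactly a factor $\ln\ln(1/\zeta)$. Assumption 3 lowers the optimum to $\ln(1/\zeta)\ln\ln(1/\zeta)$. In that class, minimising $F$ costs an unbounded factor more than computing one gradient of $F$ to accuracy $\zeta$ precisely when $q=1$.
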